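# The Complexity of Restoring the Qubit Order on Symmetric Quantum Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbour compliance problem (NNCP) asks for the fewest SWAP gates that make a sequence of $m$ gates executable on a coupling graph with $n$ vertices. De Meijer, Gijswijt and Sotirov showed by symmetry reduction that it is solvable in polynomial time if the graph has $\Omega((n-b)!)$ automorphisms for a constant $b$. We ask whether this remains true when the qubits must end where they started, a requirement that preserves all symmetries of the problem. Consider any polynomial-time constructible family of such graphs, one of each large order, that are connected and not complete. We prove that on this family the resulting *closed* NNCP is NP-hard to approximate within some absolute constant larger than one. Under the Strong Exponential Time Hypothesis it cannot be solved in time $(n!)^{1-\varepsilon}m^{O(1)}$ for any $\varepsilon>0$, whereas time $(n!)^{1+o(1)}m$ suffices. This applies in particular to the star, on which the ordinary NNCP needs only $n$ states per gate.

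## 1 Introduction

On most quantum devices a two-qubit gate can be applied only to qubits that are adjacent in a given coupling graph. A compiler therefore inserts SWAP gates to move the qubits around. Minimizing their number for a fixed gate sequence is the nearest neighbour compliance problem (NNCP), also studied under the names qubit allocation and qubit routing [8, 17].

Matsuo and Yamashita [12] formulate the NNCP as a shortest path problem with $n!$ vertices per gate, one for each qubit order. De Meijer, Gijswijt and Sotirov [4] reduce this model by its automorphism group. They conclude that the NNCP is solvable in polynomial time on coupling graphs with $\Omega((n-b)!)$ automorphisms, where $b$ is constant [4, Theorem 4.2]. Examples are the star and the bicliques with one side of fixed size.

A solution of the NNCP may leave the qubits in any order. This is inconvenient if the circuit is a subroutine or the body of a loop, since a compiled block can be repeated as it stands only if it restores the order. Molavi et al. [13] impose this condition in their MaxSAT model for repeated blocks. We call the problem with this condition the *closed* NNCP. The initial order is still free, so automorphisms of the coupling graph still map solutions to solutions of equal cost. It is therefore natural to ask whether the closed NNCP is also easy on the architectures of [4].

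The known complexity results do not settle this. Moving from one given order to another, known as token swapping, is solvable in polynomial time on stars and bicliques [18]. Ito et al. [8] prove that qubit routing is NP-hard on paths. They also prove NP-hardness on stars, but there the gates may be executed in any order. For a fixed gate sequence on the star, both executing the gates and returning the qubits are easy when taken separately. We are not aware of an earlier complexity result for their combination.

Our approach is related to membership problems in groups. Lohrey, Rosowski and Zetzsche [11] show that subset sum and rational subset membership in symmetric groups are NP-complete. For subset sum over the integers, Abboud et al. [1] obtain a tight lower bound under the Strong Exponential Time Hypothesis (SETH) [7]. They use the sets of Behrend [2] to make separate choices agree, and we adapt this idea to permutations.

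### Main results and outline

We consider polynomial-time constructible families of connected, non-complete coupling graphs, one of each large order $n$. Two locations are *twins* if exchanging them is an automorphism. We prove the following.

- If the graphs contain at least $n/2+1$ pairwise twins, then the closed NNCP is NP-hard to approximate within some absolute constant larger than one (Theorem 4.2).
- If they contain $n-o(n)$ pairwise twins, then the closed NNCP is solvable in time $(n!)^{1+o(1)}m$. Under SETH it is not solvable in time $(n!)^{1-\varepsilon}m^{O(1)}$ for any $\varepsilon>0$ (Theorem 4.3).

Both hypotheses hold if there are $\Omega((n-b)!)$ automorphisms (Corollary 5.1). Thus, on the graphs where symmetry reduces $n!$ states to polynomially many, the unreduced model is essentially optimal for the closed problem under SETH. Complete graphs must be excluded, since they need no SWAP gates.

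Section 2 defines the problem and explains what the reduced model still computes. Section 3 constructs circuits whose cheapest routings select a permutation from a prescribed list. Section 4 derives the lower bounds, and Section 5 applies them to specific coupling graphs.

### Notation

We write $[k]=\{1,\dots,k\}$. The symmetric group on a set $Y$ is $\mathrm{Sym}(Y)$, and $\mathbb S_k=\mathrm{Sym}([k])$. Permutations are composed from right to left, and a permutation of a subset is extended by the identity. The matching number of a graph $G$ is $\nu(G)$. Logarithms are binary.

## 2 Closed nearest neighbour compliance problem

We first state the problem and then identify the information that symmetry reduction discards.

### 2.1 Mathematical formulation

Let $G=(L,E)$ be a connected coupling graph on $n$ locations, and let $Q$ be a set of $n$ qubits. A *qubit order* is a bijection $\tau:L\to Q$. A *gate* is a pair $g$ of distinct qubits, and $\tau$ *complies* with $g$ if $\tau^{-1}(g)\in E$. A SWAP on an edge $\{i,j\}$ replaces $\tau$ by $\tau\,(i\ j)$.

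A *walk* of length $\ell$ is a sequence of orders $\tau_0,\dots,\tau_\ell$, each obtained from the previous one by a SWAP. It is *closed* if $\tau_\ell=\tau_0$. We write $J(\tau,\tau')$ for the length of a shortest walk from $\tau$ to $\tau'$. A walk *executes* the gate sequence $C=(g^1,\dots,g^m)$ if there are $i_1\le\dots\le i_m$ such that $\tau_{i_j}$ complies with $g^j$ for all $j$.

**Definition 2.1.** The NNCP asks for the minimum length $\mathrm{OPT}(C)$ of a walk that executes $C$. The *closed NNCP* asks for the minimum length $\mathrm{OPT}^\circ(C)$ of a closed walk that executes $C$.

Every walk can be retraced, so
$$\mathrm{OPT}(C)\le \mathrm{OPT}^\circ(C)\le 2\,\mathrm{OPT}(C).\tag{1}$$
Multiplying all orders of a walk on the right by $\psi\in\mathrm{Aut}(G)$ gives a walk of the same length that executes the same circuits. Closed walks remain closed.

**Definition 2.2.** A family $(G_n)_{n\ge n_0}$ is *admissible* if $G_n$ is a connected, non-complete graph on $n$ vertices that can be constructed in time polynomial in $n$. We denote by $r(G)$ the largest size of a set of pairwise twins in $G$.

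Being twins is an equivalence relation, so a largest such set can be found in polynomial time.

### 2.2 What the reduced model computes

Let $R$ be a set of pairwise twins. Then $\mathrm{Sym}(R)\le\mathrm{Aut}(G)$. A coset $\tau\,\mathrm{Sym}(R)$ is determined by the restriction of $\tau$ to $L\setminus R$, so there are at most $n^{n-|R|}$ cosets.

A model that records only cosets can tell that a walk leads from $\tau$ to $\tau\psi$ for some $\psi\in\mathrm{Sym}(R)$, but it cannot tell whether $\psi$ is the identity. For example, if the centre of a star holds the qubits $a,b,c,a$ in turn, then $b$ and $c$ have traded leaves. This does not matter if the order need only be restored after some number of repetitions. Let $C^j$ denote $j$ copies of $C$.

**Proposition 2.3.** *If $n-r(G)$ is bounded by a constant, then $\min_{j\ge1}\mathrm{OPT}^\circ(C^j)/j$ exists and can be computed in polynomial time.*

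*Proof.* Take $|R|=r(G)$. For cosets $u,v$, let $w(u,v)$ be the minimum length of a walk from $u$ to $v$ that executes $C$. By right multiplication, such a walk may start at any prescribed order in $u$. Likewise, every walk on cosets lifts to a walk on orders. Hence $w$ is found by shortest path computations on $m+2$ layers of cosets.

Let $\bar w$ be the minimum cycle mean of $w$, which is computable in polynomial time [9]. A closed walk that executes $C^j$ projects to a closed sequence of $j$ arcs, so its length is at least $j\bar w$. Conversely, a cycle with $j$ arcs and mean $\bar w$ lifts to a walk of length $j\bar w$ from some $\tau$ to $\tau\psi$ that executes $C^j$. Following it by its translates under $\psi,\psi^2,\dots$ gives a closed walk after $\mathrm{ord}(\psi)$ rounds. ∎

The rest of the paper shows that controlling $\psi$ within a single round is hard.

## 3 Steering the qubits on a set of twins

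Throughout this section, $G$ is connected and not complete, and $R$ is a set of $r\ge n/2+1$ pairwise twins. Put $K=L\setminus R$ and $k=|K|$, so that $r\ge k+2$. The set $R$ is a clique or an independent set, and hence $k\geq 1$.

Section 3.1 shows that some location of $G$ can be made to behave like the centre of a star. Section 3.2 uses it to select a permutation from a list, and Section 3.3 combines several selections into a circuit.

### 3.1 A port in the coupling graph

Let $p\in K$ be a location, called the *port*. Reserve a *fixed* qubit $\bar v$ for every $v\in K\setminus\{p\}$. The other $r+1$ qubits are *mobile* and form the set $M$. An order $\tau$ is *standard* if $\tau(v)=\bar v$ for all $v\in K\setminus\{p\}$. Its *port qubit* is $\tau(p)$.

The set of gates with which a standard order complies depends only on its port qubit $a$. Call this set $H_a$. A *request* is a set $S\subseteq M$ of size one or two. An order, standard or not, *serves* $S$ if it complies with all gates in
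$$H_S=\bigcap_{a\in S}H_a .$$
A standard order serves every request that contains its port qubit. Since $|H_a|=|E|$, an order that serves $\{a\}$ becomes standard with port qubit $a$ after right multiplication by a suitable automorphism.

**Lemma 3.1.** *One can find in polynomial time a port $p$ and a number $d\in\{1,3\}$ such that the following hold for all disjoint requests $S,S'$.*

*(i) If $\tau$ serves $S$ and $\tau'$ serves $S'$, then $J(\tau,\tau')\ge d$.*

*(ii) Let $\tau$ be standard with port qubit $a\in S$. The orders $\tau'$ that serve $S'$ and satisfy $J(\tau,\tau')=d$ are exactly the orders $(a\ c)\tau$ with $c\in S'$.*

*Proof.* It suffices to treat $S=\{a,a'\}$ and $S'=\{c,c'\}$. Indeed, $|M|\ge4$, so smaller requests can be enlarged to disjoint pairs, and enlarging a request only removes gates. This gives (i) in general. If $S'=\{c\}$ is enlarged by $c'$, the additional order $(a\ c')\tau$ serves $\{c'\}$, so by (i) it does not serve $\{c\}$. This gives (ii).

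Split $K$ into the set $K_1$ of vertices adjacent to all of $R$ and the set $W$ of vertices adjacent to none of $R$. By connectivity, $K_1\neq\emptyset$. Put $P=R\cup K_1$. Vertices of $W$ have degree at most $k-1$. We distinguish three cases.

**Case 1: $R$ is independent.** Take any $p\in K_1$ and $d=1$.

(i) A matching of $G-p$ covers at most $k-1\le r-3$ vertices of $R$. Deleting three vertices of $R$ from $G-p$ therefore leaves a graph with matching number $\nu(G-p)\ge\nu(G)-1$. The set $H_S\cup H_{S'}$ contains a copy of this graph on the qubits outside $S\cup S'$. It also contains the gates $\{a,a'\}$ and $\{c,c'\}$. So it has a matching of size $\nu(G)+1$, and no order serves both requests.

(ii) The stated orders are reached by one SWAP. Conversely, $c$ and $c'$ lie on $R$ in $\tau$ and are adjacent in $\tau'$. The SWAP therefore moves one of them to some $v\in K_1$. If $v\ne p$, it puts $\bar v$ on $R$, where $a'$ still is. This violates the gate $\{\bar v,a'\}\in H_{S'}$. Hence $v=p$.

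**Case 2: $R$ is a clique and $P$ is not.** Take $p\in K_1$ with a non-neighbour in $K_1$, and $d=1$. Call the mobile qubits and the qubits $\bar v$ with $v\in K_1\setminus\{p\}$ *heavy*. There are $|P|$ of them, and each has degree at least $r-1\ge k$ in $H_S$ and in $H_{S'}$. In an order serving $S$ or $S'$ they therefore occupy exactly $P$.

(i) The pairs of heavy qubits missing from $H_S\cup H_{S'}$ correspond to the non-edges of $G[K_1\setminus\{p\}]$. The graph $G[P]$ has strictly more non-edges, so no order serves both requests.

(ii) The stated orders are again reached by one SWAP. Conversely, $H_{S'}$ joins $a$ to all other heavy qubits. The SWAP must therefore move $a$ from $p$ to a vertex $u\in P$ adjacent to all other vertices of $P$. The qubit $\tau(u)$ arrives at $p$, where it has a heavy non-neighbour. Unless $\tau(u)\in S'$, the set $H_{S'}$ joins $\tau(u)$ to all other heavy qubits. Hence $\tau(u)\in S'$.

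**Case 3: $P$ is a clique.** Then $W\ne\emptyset$, as $G$ is not complete. Take $p\in W$ with the largest number of neighbours in $P$, and $d=3$. Let $Z\subseteq K_1$ be the set of these neighbours, which is nonempty, and let $\bar Z$ be the corresponding fixed qubits.

The qubits $\bar v$ with $v\in K_1$ and the qubits of $M\setminus S$ have degree at least $r-1\ge k$ in $H_S$. Apart from $S$, only $|W|-1$ qubits remain to fill $W$. Moreover, $H_S$ joins both qubits of $S$ to all of $\bar Z$. By the choice of $p$ we obtain the following, and the same for $S'$.

> $(*)$ In an order serving $S$, all qubits of $\bar Z\cup(M\setminus S)$ lie on $P$. Some qubit of $S$ lies on $W$, and its neighbours in $P$ hold exactly the qubits of $\bar Z$.

(i) Name the qubits so that $a$ is given by $(*)$ for $\tau$, and $c$ for $\tau'$. A walk from $\tau$ to $\tau'$ must take $a$ to $P$ and bring $c$ to $W$. Suppose that it has at most two SWAPs.

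If the first SWAP takes $a$ to $P$, it puts some $z\in\bar Z$ on the location of $a$. A second SWAP must then both return $z$ to $P$ and bring $c$ to $W$. But $z$ and $c$ are not adjacent. So the first SWAP does not take $a$ to $P$. By symmetry, the last one does not bring $c$ to $W$.

Hence there are two SWAPs, of which the first brings $c$ to $W$ and the second takes $a$ to $P$. The first moves neither $a$ nor a qubit of $\bar Z$. The second therefore leaves a qubit of $\bar Z$ on $W$, contradicting $(*)$.

(ii) Three SWAPs through a vertex of $Z$ exchange $a$ with any qubit on $R$ and restore all others. Conversely, consider three SWAPs from $\tau$ to $\tau'$, and let $c$ be given by $(*)$ for $\tau'$. There are no edges between $R$ and $W$. So a SWAP inside $P$ must take $c$ off $R$ before $c$ can enter $W$.

Suppose that $c$ enters $W$ in the second SWAP. The first SWAP exchanges $c$ with some $\bar h$, where $h\in K_1$. If $h\notin Z$, then $a$ and $\bar Z$ have not moved after two SWAPs. The third SWAP must take $a$ to $P$, and so it puts a qubit of $\bar Z$ on $W$, which is impossible. Thus $h\in Z$. By $(*)$, the third SWAP takes $\bar h$ off $R$, so it lies inside $P$. Consequently $a$ left $W$ in the second SWAP, which put $c$ on $p$ and $a$ on $h$. By $(*)$, $a$ cannot stay on $h$. The third SWAP therefore exchanges $a$ and $\bar h$, and $\tau'=(a\ c)\tau$.

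Otherwise $c$ enters $W$ in the third SWAP, in exchange for a qubit $z$. By $(*)$ we have $z\in\bar Z$. One of the first two SWAPs brings $z$ to $W$, and the other takes $c$ off $R$. Only the former can take $a$ to $P$. So it puts $z$ on $p$ and $a$ on a vertex of $Z$, and $c$ ends on $p$. By $(*)$, $a$ must move again. Hence the SWAPs exchange $a$ with $z$, then $a$ with $c$, and then $c$ with $z$. Again $\tau'=(a\ c)\tau$. ∎

From now on $p$ and $d$ are as in Lemma 3.1. The next lemma links two consecutive choices of the port qubit.

**Lemma 3.2.** *Let $e,o,e',o'$ be distinct mobile qubits. Let $\tau$ be standard with port qubit $a\in\{e,o\}$, and let $c\in\{e',o'\}$. A walk of length $d$ from $\tau$ to $(a\ c)\tau$ contains an order serving $\{e,o'\}$ if and only if $(a,c)\ne(o,e')$.*

*Proof.* If $a=e$ or $c=o'$, an end of the walk serves $\{e,o'\}$. Otherwise the ends serve $\{o\}$ and $\{e'\}$. By Lemma 3.1(i), an order serving $\{e,o'\}$ then has distance at least $d$ from both ends, so it is not on the walk. ∎

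### 3.2 Selecting a permutation from a list

Fix a mobile qubit, denoted $0$. A walk *follows* a sequence of requests if it serves them in order, the first at its start and the last at its end. One order may serve several consecutive requests.

**Lemma 3.3.** *Let $A$ be a nonempty set of even permutations of a nonempty set $\Omega\subseteq M\setminus\{0\}$. Let $\alpha,\beta,\zeta$ be three mobile qubits outside $\Omega\cup\{0\}$, called flags. One can construct in polynomial time a number $\Lambda=O(|A|\,|\Omega|)$ and a sequence $\mathcal S$ of at most $2\Lambda$ requests, beginning and ending with $\{0\}$, with the following properties.*

*(a) Every walk that follows $\mathcal S$ has length at least $d\Lambda$.*

*(b) Suppose that such a walk has length $d\Lambda$ and leads from $\tau$ to $\gamma\tau$. Then $\gamma$ fixes all qubits outside $\Omega\cup\{0,\alpha,\beta,\zeta\}$. If $\gamma$ fixes each flag, then $\gamma\in A$.*

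*(c) For every $\gamma\in A$ and every standard $\tau$ with port qubit $0$, some walk of length $d\Lambda$ from $\tau$ to $\gamma\tau$ follows $\mathcal S$.*

*Proof.* The idea is to let the port idle on $\alpha$ and $\beta$ for a while and then run through the rest of a prescribed word. The moment of switching selects the permutation.

For a word $c_0c_1\dots c_j$ of mobile qubits with distinct consecutive letters, put
$$\varphi(c_0\dots c_j)=(c_{j-1}\ c_j)\cdots(c_0\ c_1).$$
This is the permutation applied to a standard order when its port qubit runs through the word. For distinct $0,a,b$ we have $\varphi(0\,a\,b\,0)=(a\ b)$.

Let $A=\{\pi_1,\dots,\pi_\ell\}$ and $\pi_{\ell+1}=\mathrm{id}$. Write $\pi_{i+1}^{-1}\pi_i$ as a product of fewer than $|\Omega|$ transpositions of $\Omega$. Their number is even. We obtain a word $u_i=0\,a_1b_1\,0\,a_2b_2\,0\cdots0$ of odd length with $\varphi(u_i)=\pi_{i+1}^{-1}\pi_i$. Define
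$$o_1o_2\dots o_q=\zeta u_1\,\zeta u_2\cdots\zeta u_\ell .$$
Then $o_q=0$, and $\zeta$ occurs only at odd positions. Each $\varphi(u_i)$ commutes with $(0\ \zeta)$. Hence the suffix beginning at the $i$th $\zeta$ has value
$$\varphi(\zeta u_i\cdots\zeta u_\ell)=\varphi(u_\ell)\cdots\varphi(u_i)\,(0\ \zeta)=\pi_i\,(0\ \zeta).\tag{2}$$

Let $e_j=\alpha$ for even $j$ and $e_j=\beta$ for odd $j$. The *main* requests are
$$\{0\},\ \{\alpha\},\ \{e_1,o_1\},\ \dots,\ \{e_{q-1},o_{q-1}\},\ \{0\},\ \{\alpha\},\ \{\zeta\},\ \{0\}.$$
To obtain $\mathcal S$, insert $\{e_j,o_{j+1}\}$ between $\{e_j,o_j\}$ and $\{e_{j+1},o_{j+1}\}$ for each $j\in[q-2]$. There are $\Lambda=q+4$ pairs of consecutive main requests, and each pair is disjoint. So (a) follows from Lemma 3.1(i).

Consider a walk of length $d\Lambda$ that follows $\mathcal S$. Right multiplication by an automorphism does not change $\gamma$, so we may assume that its first order is standard with port qubit $0$. There are exactly $d$ SWAPs between consecutive main requests. By Lemma 3.1(ii) and induction, every main request is served by a standard order whose port qubit belongs to that request. By Lemma 3.2, the port qubit $o_j$ is never followed by $e_{j+1}$. The port qubits therefore form one of the words
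$$w_j=0\,e_0\dots e_j\,o_{j+1}\dots o_q\,\alpha\,\zeta\,0,\qquad 0\le j\le q-1,$$
and $\gamma=\varphi(w_j)$. The same two lemmas show that every $w_j$ arises from such a walk, starting at any standard order with port qubit $0$. We have
$$\varphi(w_j)=(\alpha\ \zeta)\;\varphi(o_{j+1}\dots o_q)\;(e_j\ o_{j+1})\,(\alpha\ \beta)^j\,(0\ \alpha).$$

If $o_{j+1}$ is the $i$th $\zeta$, then $j$ is even, and (2) gives
$$\varphi(w_j)=(\alpha\ \zeta)\,\pi_i\,(0\ \zeta)(\alpha\ \zeta)(0\ \alpha)=\pi_i .$$
This proves (c).

Otherwise $o_{j+1}\in\Omega\cup\{0\}$. Let $y\in\Omega\cup\{\alpha\}$ be the image of $o_{j+1}$ under $(0\ \alpha)$. Then $\varphi(w_j)$ maps $y$ to the image of $e_j$ under $(\alpha\ \zeta)$, which is $\zeta$ or $\beta$. So that flag is not fixed. Since $w_j$ uses only letters of $\Omega\cup\{0,\alpha,\beta,\zeta\}$, this proves (b). ∎

### 3.3 From lists to circuits

Let $A_1,\dots,A_s$ be nonempty sets of even permutations of nonempty sets $\Omega_1,\dots,\Omega_s\subseteq M\setminus\{0\}$. Give each $A_j$ three flags of its own, outside all $\Omega_i$. This requires
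$$r\ge|\Omega_1\cup\dots\cup\Omega_s|+3s.\tag{3}$$
Let $\mathcal S_j$ and $\Lambda_j$ be given by Lemma 3.3, and put $T=d\sum_j\Lambda_j$.

Concatenate $\mathcal S_1,\dots,\mathcal S_s$, omitting the last request of each. Replace every request $S$ by $2T+1$ consecutive copies of the list of gates $H_S$. Repetition is used in the same way in [8]. The resulting gate sequence $C$ has $m=O(T^2n^2)$ gates.

Consider a closed walk of length at most $2T$ that executes $C$. For each request, some copy of its gates is executed without an intervening SWAP, so the walk serves all requests in order. It therefore splits cyclically into $s$ *pieces*, of which the $j$th follows $\mathcal S_j$. Suppose that the $j$th piece multiplies the order on the left by $\gamma_j$. As the walk is closed,
$$\gamma_s\cdots\gamma_1=\mathrm{id}.\tag{4}$$

**Theorem 3.4.** *We have $\mathrm{OPT}^\circ(C)\ge T$, with equality if and only if there are $\gamma_j\in A_j$ with $\gamma_s\cdots\gamma_1=\mathrm{id}$.*

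*Proof.* The inequality follows from Lemma 3.3(a). If such $\gamma_j$ exist, the walks of Lemma 3.3(c) form a closed walk of length $T$ that executes $C$.

Conversely, in a closed walk of length $T$ that executes $C$, the $j$th piece has length $d\Lambda_j$ for every $j$. By Lemma 3.3(b), the flags of $A_j$ are fixed by every $\gamma_i$ with $i\ne j$. By (4) they are also fixed by $\gamma_j$. Hence $\gamma_j\in A_j$. ∎

## 4 Lower bounds for the closed NNCP

We now encode constraint systems in equation (4). Section 4.1 gives the encoding. Sections 4.2 and 4.3 apply it to many small variables and to a few large variables, respectively.

### 4.1 Testing equality by a product of permutations

Several lists must agree on the value of a variable, and for a tight bound we need almost $B\log B$ bits of such values per $B$ qubits. The following lemma provides this.

For three factors, the object it constructs is called a multiplicative matching [15, 16] and is related to the group-theoretic approach to matrix multiplication [3]. In some groups all such matchings are smaller than the group by a polynomial factor [15]. We need an arbitrary fixed number of factors and give a direct proof. It combines Behrend's convexity argument [2] with the familiar step of passing to one type class, used for instance in [10].

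**Lemma 4.1.** *Fix $\lambda\ge2$ and let $c_\lambda=2^{\lambda^2+2}$. For every $B\geq 1$ one can construct, in time $B^{B+O(1)}$, a set $D$ with $|D|\ge(B/c_\lambda)^B$ and maps $f_1,\dots,f_\lambda:D\to\mathbb S_B$ such that*
$$f_\lambda(v_\lambda)\cdots f_1(v_1)=\mathrm{id}\iff v_1=\dots=v_\lambda .$$

*Proof.* Put $\mu=\lambda-1$. View a map $v:[B]\to[B]$ as giving velocities to $B$ particles, so that particle $x$ is at position $x+iv(x)$ at time $i$. The *type* of $v$ consists of the energy $\sum_xv(x)^2$ and the multisets of positions at times $1,\dots,\mu$.

Positions lie in $[\lambda B]$, so each multiset has at most $2^{(\lambda+1)B}$ possible values. The energy has at most $B^3\le8^B$ values. Hence there are at most $c_\lambda^B$ types. Let $D$ be a largest class of maps of equal type, found by sorting, and let $\mathcal E$ be its energy.

For $0\le i\le\mu$, let $\mathrm{pos}_i:[B]\to\mathbb Z$ list the common multiset at time $i$ in nondecreasing order. For $v\in D$ choose $\sigma_i^v\in\mathbb S_B$ with
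$$\mathrm{pos}_i(\sigma^v_i(x))=x+iv(x)\quad\text{for all }x.$$
Then $\sigma_0^v=\mathrm{id}$. Put $\sigma^v_\lambda=\mathrm{id}$ and $f_i(v)=\sigma_i^v(\sigma_{i-1}^v)^{-1}$ for $i\in[\lambda]$. If all $v_i$ are equal, the product telescopes to the identity.

Conversely, suppose that the product is the identity, and write $v=v_\lambda$. For $0\le i\le\mu$ put $\rho_i=f_i(v_i)\cdots f_1(v_1)$ and $y_i(x)=\mathrm{pos}_i(\rho_i(x))$. Since $\rho_0=\mathrm{id}$ and $\rho_\mu=f_\lambda(v)^{-1}=\sigma_\mu^v$, we have
$$y_0(x)=x,\qquad y_\mu(x)=x+\mu v(x).$$
For $i\in[\mu]$ let $x_i=(\sigma_{i-1}^{v_i})^{-1}\rho_{i-1}(x)$. Then
$$y_{i-1}(x)=x_i+(i-1)v_i(x_i),\qquad y_i(x)=x_i+i\,v_i(x_i).\tag{5}$$
Summing the increments gives $\sum_{i=1}^\mu v_i(x_i)=\mu v(x)$. Each map $x\mapsto x_i$ is a bijection, so
$$\sum_x\sum_{i=1}^\mu\bigl(v_i(x_i)-v(x)\bigr)^2=\mu\mathcal E-2\mu\mathcal E+\mu\mathcal E=0 .$$
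Thus $v_i(x_i)=v(x)$ for all $i$ and $x$, and so $y_i(x)=x+iv(x)$. Now (5) gives $x_i=x$. Hence $v_i=v$ for all $i$. ∎

Multiplying the odd permutations by $(B{+}1\ \ B{+}2)$ is an injective homomorphism $\mathbb S_B\to\mathbb S_{B+2}$. We may therefore take all $f_i(v)$ to be even permutations of $B+2$ points.

Now consider a system of $s$ constraints on $t$ variables, in which each variable occurs in exactly $\lambda$ constraints and takes its values in a subset of $D$. Each constraint is given by its nonempty list of satisfying assignments.

Give each variable a *block* of $B+2$ mobile qubits, disjoint from the other blocks and not containing $0$. Let $\Omega_j$ be the union of the blocks of the variables in constraint $j$. For each satisfying assignment of constraint $j$, put one permutation into $A_j$, as follows. If constraint $j$ is the $i$th constraint containing a given variable, and the assignment gives that variable the value $v$, then the permutation acts on its block as $f_i(v)$.

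By Lemma 4.1, a choice of $\gamma_j\in A_j$ satisfies (4) exactly when the chosen assignments agree on every variable. Condition (3) becomes $r\ge t(B+2)+3s$. Under this condition, Theorem 3.4 gives
$$\mathrm{OPT}^\circ(C)=T\iff\text{the system is satisfiable.}\tag{6}$$

### 4.2 Hardness of approximation

We use the following result of Feige [6, Proposition 2.1.2]. Consider formulas in which every clause contains three distinct variables and every variable occurs in exactly five clauses. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\eta$-fraction of the clauses.

**Theorem 4.2.** *There is an absolute constant $\delta>0$ such that, on every admissible family with $r(G_n)\ge n/2+1$ for all large $n$, it is NP-hard to approximate the closed NNCP within a factor $1+\delta$.*

*Proof.* Apply the construction to such a formula with $s$ clauses. Take $\lambda=5$ and a constant $B$ for which $|D|\ge2$. Some $n=O(s)$ satisfies (3), and the construction takes polynomial time. All $\Lambda_j$ are bounded by an absolute constant, so $T=O(s)$. If the formula is satisfiable, then $\mathrm{OPT}^\circ(C)=T$ by (6).

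Suppose that a closed walk of length $T+x\le2T$ executes $C$. We construct an assignment that violates $O(x)$ clauses, with an absolute implied constant.

Call piece $j$ *long* if its length exceeds $d\Lambda_j$. By Lemma 3.3(a), there are at most $x$ long pieces, and together they contain $O(x)$ SWAPs. Call the $O(x)$ qubits involved in these SWAPs *disturbed*. A clause is *bad* if its piece is long or one of its flags is disturbed. A variable is *bad* if it occurs in a bad clause or its block contains a disturbed qubit. There are $O(x)$ bad variables.

Suppose that clause $j$ is not bad. Its flags are fixed by every other $\gamma_i$. For long pieces this holds because the flags are undisturbed, and for the remaining pieces it holds by Lemma 3.3(b). By (4), $\gamma_j$ fixes them too. So $\gamma_j\in A_j$, and $\gamma_j$ encodes a satisfying assignment of clause $j$.

Now take a variable that is not bad. For the same two reasons, its block is fixed pointwise by $\gamma_i$ whenever clause $i$ does not contain it. Its five clauses are not bad. Restricting (4) to the block and applying Lemma 4.1, we see that their five assignments give the variable the same value.

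Use these values, and set the bad variables arbitrarily. Every clause without bad variables is then satisfied, so $O(x)$ clauses are violated.

In the negative case of Feige's problem it follows that $\mathrm{OPT}^\circ(C)\ge\min\{2T,\ T+\Omega(\eta s)\}$. Since $T=O(s)$, this exceeds $(1+\delta)T$ for a suitable absolute $\delta>0$. ∎

### 4.3 Optimal running time

SETH states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**Theorem 4.3.** *Let $(G_n)$ be an admissible family with $r(G_n)=n-o(n)$.*

*(i) The closed NNCP on this family is solvable in time $(n!)^{1+o(1)}m$.*

*(ii) Unless SETH fails, it is not solvable in time $O((n!)^{1-\varepsilon}m^c)$ for any constants $\varepsilon>0$ and $c$.*

*Proof.* (i) Let $R$ be a largest set of pairwise twins. It suffices to try one initial order from each coset of $\mathrm{Sym}(R)$. There are at most $n^{n-|R|}=(n!)^{o(1)}$ cosets.

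For each initial order $\tau$ we use the unreduced layered model of [12]. Take $m+1$ copies of the set of orders, with arcs of cost one for SWAPs within a copy. Add an arc of cost zero from an order in copy $j-1$ to the same order in copy $j$ whenever it complies with $g^j$. We seek a shortest path from $\tau$ in copy $0$ to $\tau$ in copy $m$. Breadth-first search for costs in $\{0,1\}$ finds it in time $n!\,n^{O(1)}m$.

(ii) Suppose that such an algorithm exists. We may assume $\varepsilon<1$ and $c\ge1$. Fix $\kappa\ge3$ and an integer $t\ge8c\kappa/\varepsilon$. Consider a $\kappa$-SAT formula on $N$ variables, padded so that $t$ divides $N$.

We use the standard grouping of variables, as in [14]. Split the variables into $t$ equal groups, and regard each group as one variable with $2^{N/t}$ values. For each set of $\kappa$ groups, introduce a constraint that lists the assignments satisfying all clauses contained in these groups. If a list is empty, the formula is unsatisfiable. Otherwise we obtain an equivalent system with
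$$s=\binom t\kappa,\qquad\lambda=\binom{t-1}{\kappa-1},$$
both independent of $N$, and with lists of size at most $2^{\kappa N/t}$.

Let $B$ be the least positive integer with $(B/c_\lambda)^B\ge2^{N/t}$. Then $B\log B=(1+o(1))N/t$. Let $n$ be the least integer with
$$r(G_n)\ge\max\{t(B+2)+3s,\ n/2+1\}.$$
Since $r(G_n)=n-o(n)$, we have $n=(1+o(1))tB$. Therefore
$$\log n!\le n\log n=(1+o(1))N .$$

Construct $C$ as in Section 4.1. We have $T\le2^{\kappa N/t}N^{O(1)}$, so
$$m\le 2^{2\kappa N/t}N^{O(1)}\le2^{\varepsilon N/(4c)}N^{O(1)} .$$
Constructing $D$ and writing down $C$ takes time $2^{\varepsilon N/4+o(N)}$. By (6), the assumed algorithm then decides the formula in time
$$2^{(1-\varepsilon)N+\varepsilon N/4+o(N)}=O\bigl(2^{(1-\varepsilon/2)N}\bigr).$$
The exponent does not depend on $\kappa$, contradicting SETH. ∎

**Remark 4.4.** The proof also applies directly to equation (4). Given lists $A_1,\dots,A_s\subseteq\mathbb S_n$ of total size $\ell$, dynamic programming decides whether $\mathrm{id}\in A_s\cdots A_1$ in time $n!\,n^{O(1)}\ell$. Under SETH, time $(n!)^{1-\varepsilon}\ell^{O(1)}$ is impossible. The lower bound carries over to the more general rational subset membership problem, whose NP-completeness is shown in [11].

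## 5 Special coupling graphs

We now return to the architectures of [4]. We use the following consequence of [5, Theorem 5.2B]. For fixed $j$ and sufficiently large $n$, every subgroup of $\mathbb S_n$ of index less than $\binom nj$ contains the alternating group on some set of more than $n-j$ points, acting trivially on the other points.

**Corollary 5.1.** *Let $(G_n)$ be an admissible family with $|\mathrm{Aut}(G_n)|=\Omega((n-b)!)$ for a constant $b$. On this family, the closed NNCP*

*(i) has a polynomial-time $2$-approximation, but is NP-hard to approximate within $1+\delta$;*

*(ii) is solvable in time $(n!)^{1+o(1)}m$, but under SETH not in time $(n!)^{1-\varepsilon}m^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* The index of $\mathrm{Aut}(G_n)$ is $O(n^b)$, which is less than $\binom n{b+1}$ for large $n$. So $\mathrm{Aut}(G_n)$ contains the alternating group on a set $R$ with $|R|\ge n-b$. This group is $2$-transitive on $R$ and fixes all other vertices. Hence $R$ is a clique or an independent set, and every other vertex is adjacent to all or none of $R$. Thus $r(G_n)\ge n-b$, and Theorems 4.2 and 4.3 apply. The $2$-approximation follows from (1) and [4, Theorem 4.2]. ∎

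The proof shows that Proposition 2.3 applies to these families as well. Table 1 gives examples for all three cases of Lemma 3.1.

| Architecture | Twins $R$ | Cosets of $\mathrm{Aut}(G)$ | Case | $d$ |
|---|---|---|---|---|
| Star $K_{1,n-1}$ | the leaves | $n$ | 1 | 1 |
| Biclique $K_{h,n-h}$, $h$ fixed | the large side | $\binom nh$ | 1 | 1 |
| $K_n$ minus an edge | the vertices of degree $n-1$ | $\binom n2$ | 2 | 1 |
| $K_{n-1}$ with a pendant vertex | the vertices of degree $n-2$ | $n(n-1)$ | 3 | 3 |

*Table 1: Architectures covered by Corollary 5.1. The third column gives a number of states per gate that suffices for the ordinary NNCP.*

For bicliques, $h$ need not be fixed. If $h=h(n)\geq 1$ is computable in polynomial time, then Theorem 4.2 applies when $h\le n/2-1$, and Theorem 4.3 applies when $h=o(n)$.

## 6 Conclusions

Symmetry reduction makes the NNCP tractable by forgetting how the qubits are arranged on a large set of twins. The closed NNCP has the same symmetries, but it depends on the permutation that accumulates on this set. We showed that a circuit can force this permutation to encode a system of constraints on $(1-o(1))\log n!$ bits. For every admissible family covered by [4, Theorem 4.2], this rules out a polynomial-time approximation scheme unless P = NP. Under SETH it also shows that the factorial running time of the unreduced model is essentially optimal.

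Three questions remain open. First, the circuits in Theorem 4.3(ii) have length bounded by a small power of $n!$, but not by a polynomial in $n$. We do not know whether the same lower bound holds for circuits of polynomial length. Second, our constant $\delta$ is very small, and the best approximation ratio is unknown even for the star. Third, our reduction needs many twins, and we do not know whether the closed NNCP is NP-hard on every admissible family.
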